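# A polynomial rounding gap for the minimax $p$-th order concave penalty relaxation of tensors of order at least four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax $p$-th order concave penalty (MPCP) model for low-rank tensor completion penalizes the singular values of all mode-pair unfoldings, as a relaxation of N-tubal rank minimization. For a single unfolding, a small penalty guarantees that a tensor of small average rank lies nearby. We show that this guarantee fails for the full model in every order $N\ge4$. We construct a real $n\times\cdots\times n$ tensor of norm one whose unfoldings are all within $\varepsilon$ of tubal rank one. Yet every tensor having constant correlation with it has an unfolding of average rank at least $n^{1/4}$, up to constants and powers of $\log(n/\varepsilon)$. For fixed positive weights, this gives a polynomial rounding gap that no choice of the MPCP parameters removes. If the last mode has size $n^{N-2}$, the bound for the tubal rank rises to $n^{1-1/\lfloor N/2\rfloor}$, up to similar factors, while the largest possible value is $n$. We also show that uniform recovery of $n\times\cdots\times n$ tensors, with error controlled by polynomial multiples of the rank-$r$ tails of the unfoldings, needs $r^2n^{N-2}$ linear measurements up to logarithmic factors.

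## 1 Introduction

Color videos and light fields are naturally stored as tensors of order four and five. When entries are missing, low-rank tensor completion (LRTC) restores them by seeking a tensor of small rank that fits the observations. Real data have small rank only approximately, so a useful notion of rank should behave well under approximation.

The tubal rank comes from the tensor singular value decomposition (t-SVD) [1] and applies to third-order tensors. Zheng et al. [2] extended it to order $N$. For each pair of modes, they merge the other modes into one and take the tubal rank of the result. The list of these numbers is the N-tubal rank.

Recently, Zhang and Zheng [3] generalized the minimax concave penalty [4] to the MPCP function and applied it to every such unfolding. They present the resulting model as a non-convex relaxation of N-tubal rank minimization. Their algorithm thresholds one copy of the tensor per unfolding, and they prove that the copies approach each other. A natural strengthening would be a *rounding theorem*: if the objective is small, or if the copies have small tubal rank and nearly agree, then some nearby tensor has small rank in all unfoldings at once.

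Such theorems exist for related ranks. For one unfolding, the truncated t-SVD is optimal [1], and Mor [5] characterized the transforms with this property. For the Tucker rank, the higher-order SVD combines the separate truncations at the cost of a factor $\sqrt N$ [6]. This factor is tight [7], and there is an analogue over the t-product [8]. For the N-tubal rank, the results we know concern exact ranks: an upper bound by the CP rank [2], and a comparison with the Tucker rank in order three [9]. Karam [10] compares other exact ranks of tensors whose slices have bounded rank. Mu et al. [11] bound the number of measurements needed by a sum of matrix nuclear norms from below. To our knowledge, the literature does not decide whether the N-tubal rank can be rounded when $N\ge4$.

We show that it cannot, even if the rank may grow by a small power of $n$. There are three contributions.

First, we prove two rank inequalities for tensors of low N-tubal rank. They hold because different unfoldings evaluate the same mode at different points of the unit circle. The second inequality is asymptotically sharp for complex tensors of order four.

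Second, we construct explicit tensors that are extremely close to tubal rank one in every unfolding, but far from all tensors satisfying these inequalities. Up to logarithmic factors, the rank needed to approximate them is at least $n^{1/4}$ for equal mode sizes, and at least $n^{1-1/\lfloor N/2\rfloor}$ when one mode is long.

Third, we derive a rounding gap for the MPCP model, uniform in $p$ and $\tau$, and a lower bound on the number of measurements needed by any stable recovery method.

Section 2 fixes the notation. Section 3 proves the rank inequalities. Section 4 gives the constructions and the main theorems, whose proofs are completed in Section 5. Section 6 discusses the consequences, and Section 7 concludes.

## 2 Preliminaries

Throughout, $N\ge4$ and $n\ge2$. The letters $c,C$ denote positive constants depending only on $N$. Entries are indexed from $0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\operatorname{avg}$ for the mean over a finite set. The mode-$N$ matrix unfolding of $\mathcal B$ is $\mathcal B_{(N)}$.

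We identify a vector $u$ with the polynomial $u(z)=\sum_i u_iz^i$, and a tensor with a polynomial having one variable per mode. If $|\theta|=1$ and $u,v$ have degree less than $m$, Parseval's identity reads
$$\operatorname*{avg}_{\xi^m=\theta}u(\xi)\overline{v(\xi)}=\langle u,v\rangle. \tag{1}$$

**Definition 2.1 (Mode-pair unfolding [2, 3]).** For a pair $q=(a,b)$ with $a<b$, the third-order tensor $\mathcal B_{\langle q\rangle}$ keeps modes $a,b$ and merges the other modes, the lowest varying fastest. Its *Fourier slices* are its frontal slices after an unnormalized discrete Fourier transform (DFT) along the merged mode.

Thus a Fourier slice is obtained by substituting a point of the unit circle in each merged mode. If these modes all have size $n$, the points are, in order,
$$\xi,\ \xi^n,\ \dots,\ \xi^{n^{N-3}},\qquad\text{where }\xi^{n^{N-2}}=1. \tag{2}$$
By (1), $\|\mathcal B\|^2$ is the mean squared norm of the Fourier slices.

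**Definition 2.2 (Ranks).** The *tubal rank* $\operatorname{rank}_t$ is the largest rank of a Fourier slice. The *average rank* $\operatorname{rank}_a\le\operatorname{rank}_t$ is the mean of these ranks. The *N-tubal rank* of $\mathcal B$ is the list of all $\operatorname{rank}_t(\mathcal B_{\langle q\rangle})$.

**Definition 2.3 (MPCP objective [3]).** Let $0<p\le1$, $\tau>1$ and $T=\tau^{1/p}$. The MPCP function is
$$\psi_{\tau,p}(x)=x-\frac{x^{1+p}}{(1+p)\tau}\quad(0\le x\le T),\qquad \psi_{\tau,p}(x)=\psi_\infty:=\frac{pT}{1+p}\quad(x>T).$$
The quantity $\|\mathcal B_{\langle q\rangle}\|_{\tau p}$ is the mean over the Fourier slices of $\sum_i\psi_{\tau,p}(\sigma_i)$, where $\sigma_i$ are the singular values. Given weights $\beta_q\ge0$ with sum one, the MPCP model minimizes
$$F_{\tau,p}(\mathcal B)=\psi_\infty^{-1}\sum_q\beta_q\|\mathcal B_{\langle q\rangle}\|_{\tau p}$$
subject to the observed entries.

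The factor $\psi_\infty^{-1}$ does not change the minimizers. It makes $F_{\tau,p}(\mathcal B)$ a lower bound for $\sum_q\beta_q\operatorname{rank}_a(\mathcal B_{\langle q\rangle})$, with equality when all nonzero singular values exceed $T$. The next lemma shows that a single unfolding can always be rounded.

**Lemma 2.1.** The following hold.

**1.** $\min\{x/T,1\}\le\psi_{\tau,p}(x)/\psi_\infty\le\min\{2\sqrt{x/T},1\}$ for $x\ge0$.

**2.** If $\|\mathcal B_{\langle q\rangle}\|_{\tau p}\le r\psi_\infty$, there is a tensor $\mathcal Y$ with $\operatorname{rank}_a(\mathcal Y_{\langle q\rangle})\le r$ and $\|\mathcal B-\mathcal Y\|\le T\sqrt r$.

*Proof.* **1.** For $t=x/T\in(0,1]$, the ratio equals $t\bigl(1+(1-t^p)/p\bigr)$. This lies between $t$ and $t(1+\log(1/t))\le2\sqrt t$. The ratio is also non-decreasing, and equals one for $t\ge1$.

**2.** Delete the singular values that are at most $T$. Each surviving value contributes one to the normalized penalty. Each deleted value $\sigma$ satisfies $\sigma^2\le T^2\psi_{\tau,p}(\sigma)/\psi_\infty$ by part 1. ∎

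## 3 Rank inequalities for the N-tubal rank

In this section, we show that two unfoldings of low rank constrain each other. By (2), the unfolding $(3,4)$ of a fourth-order tensor evaluates mode 2 at the $n$-th roots of unity. The unfolding $(1,4)$ evaluates it mostly at other points, and a nonzero polynomial cannot have too many roots in both sets.

This root count is the one behind the distance of Reed–Solomon codes [12]. We apply it after multiplying by monomials, an idea borrowed from the method of shifted partial derivatives [13].

Fix $\theta$ with $|\theta|=1$. Only $\theta=1$ is needed when $N=4$. Let $\Xi_\theta=\{\xi:\xi^{n^3}=\theta\}$. For each $z$ with $z^n=\theta$, call $\{\xi:\xi^{n^2}=z\}$ the *layer* $z$. For functions $Z,Z':\Xi_\theta\to\mathbb C^n$, put
$$\langle Z,Z'\rangle_\theta=\operatorname*{avg}_{\xi\in\Xi_\theta}\langle Z(\xi),Z'(\xi)\rangle,$$
with associated norm $\|\cdot\|_\theta$.

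**Definition 3.1 (Shift matrix).** Let $s_1,s_2,s_3$ be positive integers, each at most $n/2$, and let $P=s_1s_2s_3$. The shift matrix $H(Z)$ has rows indexed by $(a,i,j,k)$ with $a<n$, $i<s_1$, $j<s_2$, $k<s_3$. Its columns are indexed by $\xi\in\Xi_\theta$, and its entries are
$$n^{-3/2}\,\xi^{\,i+nj+n^2k}Z_a(\xi).$$

Since $|\xi|=1$,
$$\langle H(Z),H(Z')\rangle=P\langle Z,Z'\rangle_\theta. \tag{3}$$

Write an $n\times n\times n\times n$ tensor as a polynomial $\mathcal Y(x,y,z)\in\mathbb C^n$, keeping mode 4 as the vector index. For $y^{n^2}=\theta$, let $r_1(y)$ be the rank of the coefficient matrix of $\mathcal Y(\cdot,y,y^n)$. For $\zeta^{n^2}=\theta$, let $r_3(\zeta)$ be the rank of the coefficient matrix of $\mathcal Y(\zeta,\zeta^n,\cdot)$. Denote their means by $R_1$ and $R_3$. When $\theta=1$, these means are the average ranks of the unfoldings $(1,4)$ and $(3,4)$.

**Theorem 3.1 (Rank of the shift matrix).** Let $Y(\xi)=\mathcal Y(\xi,\xi^n,\xi^{n^2})$ and $A>0$. Call the layer $z$ *good* if $z\ne\theta$ and $\operatorname{avg}_{y^n=z}r_1(y)\le A$. The columns of $H(Y)$ in the good layers form a matrix of rank at most
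$$nP\left(\frac{AR_3}{s_2}+\frac{2A}{s_3}+\frac{2R_3}{s_1}\right). \tag{4}$$

*Proof.* Let $W$ be the span of the polynomials
$$\zeta^{\,i+nj}z^k\,\mathcal Y_a(\zeta,\zeta^n,z)$$
in the variables $\zeta,z$, with indices as in Definition 3.1. Their degree in $\zeta$ is less than $n^2+ns_2$. Put $\Gamma=\{\zeta:\zeta^{n^2}=\theta\}$. We use two facts.

* **(a)** For $\zeta\in\Gamma$, the space $\{f(\zeta,\cdot):f\in W\}$ has dimension at most $s_3r_3(\zeta)$, because $\zeta^{i+nj}$ is then a constant.
* **(b)** Let $z^n=\theta$ and $y^n=z$. The restrictions of the polynomials $f(\cdot,z)$, $f\in W$, to $\{\zeta:\zeta^n=y\}$ span at most $s_1r_1(y)$ dimensions, because $\zeta^{nj}z^k$ is constant there.

List the good layers as $z_1,z_2,\dots$, and define
$$W_l=\{f\in W:f(\cdot,z_{l'})=0\text{ for all }l'<l\},\qquad S_l=\{f(\cdot,z_l):f\in W_l\}.$$
The rows of the matrix in question are, up to a common factor, the values $f(\xi,\xi^{n^2})$ of the generators on the good layers. Its rank is therefore at most $\sum_l\dim S_l$.

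Let $E_l$ be the set of points of $\Gamma$ at which some member of $S_l$ is nonzero. For fixed $\zeta\in\Gamma$, the spaces $\{f(\zeta,\cdot):f\in W_l\}$ decrease with $l$. They decrease strictly from $l$ to $l+1$ whenever $\zeta\in E_l$. By (a),
$$\sum_l|E_l|\le s_3n^2R_3. \tag{5}$$

Fix $l$ and an integer $t\le n$. Among the solutions of $y^n=z_l$, choose the $t$ with the smallest $r_1(y)$. By (b), vanishing on all the sets $\{\zeta^n=y\}$ for these $y$ imposes at most $ts_1A$ linear conditions on $S_l$.

These $tn$ points lie outside $\Gamma$, since $z_l\ne\theta$. A member of $S_l$ satisfying the conditions thus has $tn+n^2-|E_l|$ prescribed distinct roots. Hence
$$\dim S_l\le ts_1A+\max\{0,\ |E_l|+ns_2-tn\}.$$

Put $t_l=\lceil|E_l|/n\rceil+s_2$. If $t_l\le n$, the choice $t=t_l$ gives $\dim S_l\le t_ls_1A$. Otherwise, the choice $t=n$ gives $\dim S_l\le t_ls_1A+ns_2$. The second case requires $|E_l|>n(n-s_2)\ge n^2/2$, so by (5) it occurs at most $2s_3R_3$ times.

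There are at most $n$ layers, so (5) also gives $\sum_lt_l\le ns_3R_3+2ns_2$. Therefore
$$\sum_l\dim S_l\le s_1A(ns_3R_3+2ns_2)+2ns_2s_3R_3,$$
which is (4). ∎

When one mode is long, shifts are unnecessary and the argument can be iterated.

**Theorem 3.2 (Rank of the last mode).** Let $\mathcal Y$ have order $N$, with its first $N-1$ modes of size $n$. Suppose that $\operatorname{rank}_t(\mathcal Y_{\langle m,N\rangle})\le R$ for every $m<N$. Then, with $h=\lfloor N/2\rfloor$,
$$\operatorname{rank}\mathcal Y_{(N)}\le(R+2)^h\,n^{N-1-h}.$$

*Proof.* Let $W$ be a space of polynomials in $M$ variables, of degree less than $n$ in each. Call $W$ *admissible for $\theta$*, where $|\theta|=1$, if it has the following property. Whenever one variable is left free and the others are set, in order, to $\xi,\xi^n,\dots,\xi^{n^{M-2}}$ with $\xi^{n^{M-1}}=\theta$, the resulting space has dimension at most $R$. For $M=1$ this means $\dim W\le R$.

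Let $D_M$ be the largest dimension of a space that is admissible for some $\theta$. By (2), the row space of $\mathcal Y_{(N)}$ is admissible for $1$, with $M=N-1$. We have $D_1\le R$, and interpolation gives $D_2\le Rn$. It suffices to prove
$$D_M\le(R+2)\,nD_{M-2}\qquad(M\ge3).$$

Let $W$ be admissible for $\theta$. If $z^n=\theta$ and $y^n=z$, setting the last two variables to $(y,z)$ gives a space admissible for $y$. Its dimension is at most $D_{M-2}$.

A member $f$ of $W$ is determined by the $n$ polynomials
$$f_z(\zeta)=f(\zeta,\zeta^n,\dots,\zeta^{n^{M-2}},z),\qquad z^n=\theta,$$
each of degree less than $n^{M-1}$. The value $z=\theta$, if it occurs, accounts for at most $nD_{M-2}$ dimensions, by interpolation in $y$.

List the other values as $z_1,z_2,\dots$. Let $S_l$ consist of the polynomials $f_{z_l}$ with $f\in W$ and $f_{z_{l'}}=0$ for all $l'<l$. Let $E_l$ be the set of points of $\Gamma=\{\zeta:\zeta^{n^{M-1}}=\theta\}$ at which some member of $S_l$ is nonzero. Admissibility with the last variable free gives $\sum_l|E_l|\le Rn^{M-1}$, exactly as in (5).

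Choose $t_l=\lceil|E_l|/n^{M-2}\rceil\le n$ solutions of $y^n=z_l$. Requiring $f(\cdot,y,z_l)=0$ for these $y$ imposes at most $t_lD_{M-2}$ conditions on $S_l$. It supplies $t_ln^{M-2}\ge|E_l|$ roots of $f_{z_l}$ outside $\Gamma$. Together with the roots in $\Gamma\setminus E_l$, these force $f_{z_l}=0$. Thus $\dim S_l\le t_lD_{M-2}$. Since $\sum_lt_l\le(R+1)n$, the recursion follows. ∎

**Remark 3.1.** For complex tensors of order four, the bound $(R+2)^2n$ is asymptotically sharp as $R\to\infty$. Let $R$ divide $n$, and let $\lambda_0,\dots,\lambda_{n-1}$ be the Lagrange polynomials of the $n$-th roots of unity. Take the $R^2n$ independent products $x^i\lambda_j(y)\lambda_k(z)$ with $i<R$ and $\lfloor j/R\rfloor=\lfloor k/R\rfloor$. Place them at distinct DFT frequencies of a fourth mode of size $R^2n$. The unfoldings that merge mode 4 have tubal rank one, and the other three have tubal rank at most $R$. However, $\operatorname{rank}\mathcal Y_{(4)}=R^2n$.

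## 4 Packet-based tensors and main results

For $0<\varepsilon\le1/2$, put $L=\log(n/\varepsilon)$. Call a tensor *$\varepsilon$-simple* if it is real, has norm one, and every Fourier slice of every unfolding is within Frobenius distance $\varepsilon$ of a matrix of rank at most one. Each unfolding of such a tensor is within $\varepsilon$ of tubal rank one.

**Theorem 4.1 (Equal mode sizes).** For all $N\ge4$, $n\ge2$ and $0<\varepsilon\le1/2$, there is an $\varepsilon$-simple tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ of order $N$ with the following property. If $\gamma>0$ and a real or complex tensor $\mathcal Y\ne0$ satisfies $|\langle\mathcal X,\mathcal Y\rangle|\ge\gamma\|\mathcal Y\|$, then
$$1+\operatorname{rank}_a(\mathcal Y_{\langle1,4\rangle})+\operatorname{rank}_a(\mathcal Y_{\langle3,4\rangle})\ \ge\ c\,\gamma^4\,\frac{n^{1/4}}{L^{2N-5}}.$$

**Theorem 4.2 (One long mode).** For the same $N,n,\varepsilon$, there is an $\varepsilon$-simple tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n\times n^{N-2}}$ of order $N$ such that $|\langle\mathcal X,\mathcal Y\rangle|\ge\gamma\|\mathcal Y\|>0$ implies
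$$2+\max_q\operatorname{rank}_t(\mathcal Y_{\langle q\rangle})\ \ge\ c\,\gamma\,\frac{n^{1-1/\lfloor N/2\rfloor}}{L^2}.$$

In both settings every tubal rank is at most $n$. The bounds remain polynomial even for $\varepsilon=\exp(-n^\delta)$, if $\delta>0$ is small enough in terms of $N$.

The tensors are built from vectors that are concentrated in frequency on the whole unit circle, and hence on every DFT grid. For $0\le k<P$, define the disjoint symmetric arcs
$$I_k^P=\{e^{\mathrm i\varphi}:\ \pi k/P\le|\varphi|<\pi(k+1)/P\}.$$
The next lemma uses the classical B-spline window.

**Lemma 4.1 (Packets).** Let $0<\eta<1$, let $\ell\ge\log_2(12J^2/\eta)$ be an integer, and suppose that $J\ge4P\ell$. There are orthonormal vectors $u_0,\dots,u_{P-1}\in\mathbb R^J$ such that $|u_k(z)|\le\eta$ whenever $|z|=1$ and $z\notin I_k^P$.

*Proof.* The polynomial $w(z)=\bigl(\frac1{4P}\sum_{j<4P}z^j\bigr)^\ell$ has degree less than $J$, and $w(1)=1$. For $\pi/(2P)\le|\varphi|\le\pi$,
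$$|w(e^{\mathrm i\varphi})|\le\bigl(4P|\sin(\varphi/2)|\bigr)^{-\ell}\le2^{-\ell}.$$
Put $\varphi_k=\pi(k+\frac12)/P$. The polynomial $w(ze^{-\mathrm i\varphi_k})+w(ze^{\mathrm i\varphi_k})$ has real coefficients, and its modulus is at most $2^{1-\ell}$ off $I_k^P$. Its modulus at $e^{\mathrm i\varphi_k}$ is at least $1/2$, so its norm is at least $1/(2\sqrt J)$. Its normalization $v_k$ therefore has modulus at most $\eta_0=4\sqrt J\,2^{-\ell}$ off $I_k^P$.

Integration over the circle gives $|\langle v_k,v_l\rangle|\le2\eta_0$ for $k\ne l$. So the Gram matrix $G$ of $V=[v_0,\dots,v_{P-1}]$ satisfies $\|G-I\|_{\rm op}\le2P\eta_0<1$. The columns $u_k$ of $U=VG^{-1/2}$ are orthonormal, and
$$\|U-V\|_{\rm op}=\|I-G^{1/2}\|_{\rm op}\le2P\eta_0.$$
Off $I_k^P$ we obtain $|u_k(z)|\le\eta_0+2P\sqrt J\eta_0\le12J^22^{-\ell}\le\eta$. ∎

**Lemma 4.2 (Localization).** In each mode take packets as in Lemma 4.1, with a common $\eta$. Let
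$$\mathcal B=\sum_{k\in K}b_k\,u_{k_1}\otimes\cdots\otimes u_{k_N}$$
be a tensor with $\nu$ entries.

**1.** Substitute points $z_m$ of the unit circle in some of the modes. Deleting all terms for which some $z_m$ lies outside the arc of $u_{k_m}$ changes the result by at most $\eta\nu\|\mathcal B\|$.

**2.** Suppose that fixing any $N-2$ coordinates of $k\in K$ leaves at most $r$ values for each other coordinate. Then every Fourier slice of every unfolding is within $\eta\nu\|\mathcal B\|$ of a matrix of rank at most $r$.

*Proof.* **1.** A unit vector of length $J$ has modulus at most $\sqrt J$ on the circle. Each deleted term thus has norm at most $|b_k|\eta\sqrt\nu$. By orthonormality, $\sum_k|b_k|\le\sqrt\nu\|\mathcal B\|$.

**2.** The terms that survive in part 1 agree in the $N-2$ merged coordinates, so their sum has rank at most $r$. ∎

The index sets are codes of Reed–Solomon type [12]. Let $\mathbb G$ be a finite abelian group of order coprime to $N!$, and put
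$$K(\mathbb G)=\Bigl\{g\in\mathbb G^N:\ \sum_{m=1}^Ng_m=0,\ \ \sum_{m=1}^Nm\,g_m=0\Bigr\}.$$
Multiplication by $a-b$ is invertible on $\mathbb G$ for distinct modes $a,b$. Hence any $N-2$ coordinates can be prescribed freely, and they determine the other two.

**Construction for Theorem 4.1.** Put $\eta=\varepsilon/n^{N+1}$ and $\ell=\lceil\log_2(12n^2/\eta)\rceil\le CL$. If $n<4(N!+1)^4\ell$, the asserted bound is at most one for small $c$, and any real rank-one tensor of norm one will do.

Otherwise, let $s$ be the largest integer with $s\equiv1\pmod{N!}$ and $4s^4\ell\le n$. Set
$$(s_1,s_2,s_3)=(s,s^2,s),\qquad P=s^4,\qquad \mathbb G=\mathbb Z_{s_1}\times\mathbb Z_{s_2}\times\mathbb Z_{s_3}.$$
Since $s+N!\le2s$, maximality gives
$$1\le n/P\le64\ell\le CL. \tag{6}$$

Take $P$ packets of length $n$, and choose bijections $\pi_m:\mathbb G\to\{0,\dots,P-1\}$. For $m\le3$, require that $\lfloor\pi_m(v)s_m/P\rfloor$ be the $m$-th component of $v$. For $m\ge4$ the choice is arbitrary. Define
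$$\mathcal X=P^{-(N-2)/2}\sum_{g\in K(\mathbb G)}u_{\pi_1(g_1)}\otimes\cdots\otimes u_{\pi_N(g_N)}. \tag{7}$$
This tensor is $\varepsilon$-simple by Lemma 4.2.

**Construction for Theorem 4.2.** Put $J=n^{N-2}$, $\eta=\varepsilon/n^{2N-3}$, $\ell=\lceil\log_2(12J^2/\eta)\rceil$ and $P=\lfloor n/(4\ell)\rfloor$. If $P=0$, the assertion is again trivial for small $c$. Otherwise $n/P\le CL$.

Take $P$ packets in each short mode and $P^{N-2}$ packets $u'_k$ in the long mode, which is possible since $4P^{N-2}\ell\le J$. Let $\iota$ enumerate the solutions of $g_1+\dots+g_{N-1}=0$ in $\mathbb Z_P$. Summing over these solutions, define
$$\mathcal X=P^{-(N-2)/2}\sum_g u_{g_1}\otimes\cdots\otimes u_{g_{N-1}}\otimes u'_{\iota(g)}. \tag{8}$$
Any $N-2$ packet indices determine the term, so this tensor is also $\varepsilon$-simple.

## 5 Correlation analysis

In this section, we bound the correlation of (7) and (8) with tensors of low rank. Until the proof of Theorem 4.2, the parameters are those of (7). The first lemma is a large sieve inequality, proved by Gallagher's method [14].

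**Lemma 5.1.** Let $f(x,y,z)$ have degrees less than $s_1,s_2,s_3$ in its three variables. For $t\in\mathbb G$, let $Q_t=I^{s_1}_{t_1}\times I^{s_2}_{t_2}\times I^{s_3}_{t_3}$. Then
$$\sum_{t\in\mathbb G}\sup_{Q_t}|f|^2\le(6\pi)^3P\|f\|^2.$$

*Proof.* For a smooth function $g$ on an interval of length $\pi/d$,
$$\sup|g|^2\le\int\Bigl(\frac d\pi|g|^2+2|g||g'|\Bigr)\le\int\Bigl(2d|g|^2+\frac{|g'|^2}{d}\Bigr).$$
The same bound holds on a union of two such intervals. Apply it successively in the three angular variables, with $d=s_1,s_2,s_3$, and sum over the disjoint boxes $Q_t$. On the whole torus, differentiation in the $m$-th angle multiplies the squared $L^2$ norm by at most $s_m^2$. Each variable therefore contributes a factor of at most $2\pi(2s_m+s_m)$. ∎

Let $\tilde u_k$ be the function on the circle that equals $u_k$ on $I_k^P$ and zero elsewhere. Fix $\theta$ with $|\theta|=1$, and fix values of $g_5,\dots,g_N$. Let $K'$ be the set of the $P^2$ words of $K(\mathbb G)$ with these values. On $\Xi_\theta$, define
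$$e_g(\xi)=\tilde u_{\pi_1(g_1)}(\xi)\,\tilde u_{\pi_2(g_2)}(\xi^n)\,\tilde u_{\pi_3(g_3)}(\xi^{n^2}),\qquad Z(\xi)=\sum_{g\in K'}e_g(\xi)\,u_{\pi_4(g_4)}. \tag{9}$$
The functions $e_g$ have disjoint supports, and $\operatorname{avg}|e_g|^2\le1$ by (1).

**Lemma 5.2.** The function $Z$ has the following properties.

**1.** $\|H(Z)\|_{\rm op}^2\le(6\pi)^3P$.

**2.** For every $n\times n\times n\times n$ tensor, with $Y,R_1,R_3$ as in Section 3 and $R=1+R_1+R_3$,
$$|\langle Z,Y\rangle_\theta|\le C\sqrt{nP}\,(R/s)^{1/4}\,\|Y\|_\theta.$$

*Proof.* **1.** A unit vector of row coefficients corresponds to polynomials $f_0,\dots,f_{n-1}$ as in Lemma 5.1, with $\sum_a\|f_a\|^2=1$. For $d\in\mathbb G$, put $f^{d}=\sum_a(u_{\pi_4(d)})_af_a$. Bessel's inequality gives $\sum_d\|f^d\|^2\le1$. By disjointness of supports, the corresponding combination of rows has squared norm
$$\sum_{g\in K'}\operatorname*{avg}_{\xi\in\Xi_\theta}|e_g(\xi)|^2\,\bigl|f^{g_4}(\xi,\xi^n,\xi^{n^2})\bigr|^2. \tag{10}$$

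Let $t(g)\in\mathbb G$ consist of the first component of $g_1$, the second of $g_2$ and the third of $g_3$. By the choice of $\pi_1,\pi_2,\pi_3$, the point $(\xi,\xi^n,\xi^{n^2})$ lies in $Q_{t(g)}$ whenever $e_g(\xi)\ne0$.

Now fix $g_4=d$. The triple $(g_1,g_2,g_3)$ then runs over a translate of $\{(v,-2v,v):v\in\mathbb G\}$. Since $s$ is odd, $t(g)$ takes each value in $\mathbb G$ exactly once. Hence (10) is at most
$$\sum_d\sum_t\sup_{Q_t}|f^d|^2\le(6\pi)^3P.$$

**2.** Since $\|Z\|_\theta^2\le P^2\le nP$, we may assume that $R\le s$. Apply Theorem 3.1 with $A=\sqrt{Rs}$. Write $Y=Y'+Y''$, where $Y'$ is supported on the good layers and $Y''$ on the others. By (4),
$$\operatorname{rank}H(Y')\le nP\bigl((R/s)^{3/2}+2(R/s)^{1/2}+2R/s\bigr)\le5nP\sqrt{R/s}.$$
By (3), trace duality and part 1,
$$|\langle Z,Y'\rangle_\theta|\le\frac1P\|H(Z)\|_{\rm op}\sqrt{\operatorname{rank}H(Y')}\;\|H(Y')\|\le C\sqrt{nP}\,(R/s)^{1/4}\|Y\|_\theta.$$

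By Markov's inequality, at most $1+nR_1/A\le2n\sqrt{R/s}$ layers are not good. A layer meets the supports of at most $P$ functions $e_g$, because it determines $g_3$. The restriction of $Z$ to these layers thus has squared norm at most $2nP\sqrt{R/s}$. The Cauchy–Schwarz inequality gives the required bound for $\langle Z,Y''\rangle_\theta$. ∎

We can now complete the proofs of the main theorems.

*Proof of Theorem 4.1.* For $\xi^{n^{N-1}}=1$, substitute $\xi,\xi^n,\dots,\xi^{n^{N-2}}$ in the modes $1,2,3,5,\dots,N$ of $\mathcal X$ and $\mathcal Y$. Call the resulting vectors $X(\xi),Y(\xi)\in\mathbb C^n$. These points $\xi$ are partitioned into the sets $\Xi_\theta$ with $\theta^{n^{N-4}}=1$. By (1),
$$\langle\mathcal X,\mathcal Y\rangle=\operatorname*{avg}_\theta\langle X,Y\rangle_\theta,\qquad\|\mathcal Y\|^2=\operatorname*{avg}_\theta\|Y\|_\theta^2.$$

On $\Xi_\theta$, the modes $5,\dots,N$ receive the fixed values $\theta,\theta^n,\dots$. So $Y$ comes from a fourth-order tensor there. Let $R_\theta$ be its quantity $1+R_1+R_3$.

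By (2), the ranks $r_1(y)$ of this fourth-order tensor are the ranks of the Fourier slices of $\mathcal Y_{\langle1,4\rangle}$ indexed by $y^{n^2}=\theta$. The same holds for $r_3(\zeta)$ and $\mathcal Y_{\langle3,4\rangle}$. Thus
$$\bar R:=\operatorname*{avg}_\theta R_\theta=1+\operatorname{rank}_a(\mathcal Y_{\langle1,4\rangle})+\operatorname{rank}_a(\mathcal Y_{\langle3,4\rangle}).$$

In $X(\xi)$, replace every evaluated packet $u_k$ by $\tilde u_k$. By Lemma 4.2, this changes each vector by at most $\eta n^N\le1/n$. On $\Xi_\theta$, at most one choice of $(g_5,\dots,g_N)$ survives. The modified function therefore equals $P^{-(N-2)/2}w_\theta Z$ there, where $Z$ has the form (9) and the scalar $w_\theta$ satisfies $|w_\theta|\le n^{(N-4)/2}$.

Lemma 5.2 and the inequalities of Cauchy–Schwarz and Jensen now give
$$\begin{aligned}
|\langle\mathcal X,\mathcal Y\rangle|&\le\frac{\|\mathcal Y\|}n+C\Bigl(\frac nP\Bigr)^{(N-3)/2}\operatorname*{avg}_\theta\Bigl[(R_\theta/s)^{1/4}\|Y\|_\theta\Bigr]\\
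&\le\Bigl[\frac1n+C\Bigl(\frac nP\Bigr)^{(N-3)/2}(\bar R/s)^{1/4}\Bigr]\|\mathcal Y\|.
\end{aligned}$$
The term $1/n$ can be absorbed into the second one, since $\bar R\ge1$ and $s\le n$. Consequently,
$$\bar R\ge c\gamma^4s\,(P/n)^{2N-6}=c\gamma^4n^{1/4}(P/n)^{2N-6+1/4}.$$
The theorem follows from (6), because $L\ge1$. ∎

*Proof of Theorem 4.2.* For the tensor (8), the matrix $\mathcal X_{(N)}$ has operator norm $P^{-(N-2)/2}$. Let $R$ be the largest tubal rank of an unfolding of $\mathcal Y$, and let $h=\lfloor N/2\rfloor$. Trace duality and Theorem 3.2 give
$$\gamma^2\le\frac{\operatorname{rank}\mathcal Y_{(N)}}{P^{N-2}}\le(R+2)^h\,n^{1-h}\,(CL)^{N-2}.$$
Take $h$-th roots, and use $\gamma\le1$, $h\ge2$ and $N-2\le2h$. ∎

## 6 Discussion

### 6.1 Rounding gap of the MPCP model

The algorithm of [3] updates its copies by the proximal operator $S_\rho$ of $\rho\|\cdot\|_{\tau p}$. This operator keeps the singular vectors of each Fourier slice. It replaces each singular value $y$ by a minimizer of $\frac12(x-y)^2+\rho\psi_{\tau,p}(x)$ over $x\ge0$ [3, Theorem 3.4].

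**Theorem 6.1.** For all $N\ge4$, $n\ge2$ and $d\ge4$, there is a tensor $\mathcal B\in\mathbb R^{n\times\cdots\times n}$ of order $N$ and norm $n^d$ such that the following hold for all $0<p\le1$, all $\tau>1$ and all weights.

**1.** $F_{\tau,p}(\mathcal B)\le1+2/n$.

**2.** If $\rho\ge(1+1/p)n^{-d}$, then every $S_\rho(\mathcal B_{\langle q\rangle})$ has tubal rank at most one and lies within $2\rho\sqrt n$ of $\mathcal B_{\langle q\rangle}$.

**3.** Every $\mathcal Y$ with $\|\mathcal Y-\mathcal B\|\le\frac12\|\mathcal B\|$ satisfies
$$\sum_q\beta_q\operatorname{rank}_a(\mathcal Y_{\langle q\rangle})\ge\min\{\beta_{(1,4)},\beta_{(3,4)}\}\left(\frac{c\,n^{1/4}}{(d\log n)^{2N-5}}-1\right).$$

*Proof.* Take $\mathcal B=n^d\mathcal X$, with $\mathcal X$ from Theorem 4.1 and $\varepsilon=n^{-2d}$. In each Fourier slice, all singular values except the first are at most $n^{-d}$.

**1.** Apply Lemma 2.1, noting that $T>1$. The first singular value contributes at most one, and each of the others contributes at most $2n^{-2}$.

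**2.** A scalar minimizer $x$ lies in $[0,y]$. Suppose that $y\le n^{-d}$ and $0<x\le y$. Then $\psi_{\tau,p}(x)\ge px/(1+p)$, so
$$\tfrac12(x-y)^2+\rho\psi_{\tau,p}(x)-\tfrac12y^2\ge\tfrac12x^2+x\Bigl(\frac{\rho p}{1+p}-y\Bigr)>0.$$
Such singular values are therefore set to zero. For any $y$, comparison with the candidate $x=y$ gives $|x-y|\le2\rho$, since $\psi_{\tau,p}$ is $1$-Lipschitz. Each slice has $n$ singular values, and the distance bound follows from (1).

**3.** We have $|\langle\mathcal X,\mathcal Y\rangle|\ge\frac12\|\mathcal B\|\ge\frac13\|\mathcal Y\|$. Apply Theorem 4.1 with $\gamma=1/3$. ∎

For fixed $p,\tau,\rho$, the thresholded copies thus have tubal rank at most one and agree to any prescribed inverse polynomial relative accuracy, for large $n$. Nevertheless, for fixed positive weights, no tensor within relative distance $1/2$ has a weighted rank close to the objective value. Lemma 2.1(2) therefore does not extend to the full model.

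### 6.2 Measurements needed for stable recovery

Since rounding fails, a recovery guarantee for approximately low-rank data is more naturally stated in terms of the separate unfoldings. Let $\delta_r(\mathcal B)$ be the largest distance from an unfolding of $\mathcal B$ to the tensors of tubal rank at most $r$. The packets also limit guarantees of this kind, through the standard null space argument [15].

**Theorem 6.2.** Let $\kappa\ge1$, let $r\ge1$ be an integer, and suppose that $n\ge Cr\log(n\kappa)$. Suppose that a linear map $\mathcal A$ into $\mathbb R^m$ and an arbitrary decoder $\Delta$ satisfy
$$\|\Delta(\mathcal A\mathcal B)-\mathcal B\|\le\tfrac12\|\mathcal B\|+\kappa\,\delta_r(\mathcal B)$$
for all $\mathcal B\in\mathbb R^{n\times\cdots\times n}$ of order $N$. Then
$$m\ge c\,r^2\left(\frac n{\log(n\kappa)}\right)^{N-2}.$$

*Proof.* Put $\eta=1/(4\kappa n^N)$ and $\ell=\lceil\log_2(12n^2/\eta)\rceil$. Let $Q$ be the largest positive integer with $Q\equiv1\pmod{N!}$ and $4Qr\ell\le n$. It exists by the assumption on $n$, and $Qr\ge cn/\log(n\kappa)$.

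Take $Qr$ packets. Let $\mathcal E$ be the real span of the products $u_{k_1}\otimes\cdots\otimes u_{k_N}$ for which $(\lfloor k_1/r\rfloor,\dots,\lfloor k_N/r\rfloor)\in K(\mathbb Z_Q)$. Then $\dim\mathcal E=r^2(Qr)^{N-2}$. By Lemma 4.2, $\delta_r(\mathcal B)\le\|\mathcal B\|/(4\kappa)$ for all $\mathcal B\in\mathcal E$.

If $m<\dim\mathcal E$, some nonzero $\mathcal B\in\mathcal E$ has $\mathcal A\mathcal B=0$. Then $\Delta(0)$ is within $\frac34\|\mathcal B\|$ of both $\mathcal B$ and $-\mathcal B$, which is impossible. ∎

For comparison, $O(rn^{N-1})$ Gaussian measurements suffice for exact recovery by the tensor nuclear norm of one unfolding of tubal rank $r$ [16]. A guarantee as in Theorem 6.2, with $\kappa$ polynomial in $n$, can improve on that count by at most a factor $n/r$, up to constants and logarithms. This holds for every penalty and every algorithm.

### 6.3 The role of merging modes

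Suppose that a separate DFT is applied along each remaining mode, as in [17], in place of one DFT along the merged mode. In (7), set the DFT coefficients of each packet to zero outside its arc. This moves each packet by at most $\eta$, and it moves $\mathcal X$ by at most $Nn^{N/2}\eta\le\varepsilon$. Every transformed slice of the new tensor contains at most one term, so it has rank at most one. For the tensor (7), the gap is therefore caused by merging the modes before transforming.

## 7 Conclusion

For every order $N\ge4$, closeness to tubal rank one in each unfolding does not imply closeness to low N-tubal rank. Up to logarithmic factors, the required increase in rank is at least $n^{1/4}$ for equal mode sizes, and at least $n^{1-1/\lfloor N/2\rfloor}$ with one mode of size $n^{N-2}$. The first bound also holds for average ranks, so for fixed positive weights it is a rounding gap of the MPCP objective for all $p$ and $\tau$.

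These results are worst-case and asymptotic. They do not dispute the empirical performance reported in [3], and they make no claim about order three, where no modes are merged. We have not determined the optimal exponent for equal mode sizes, which lies between $1/4$ and $1$.
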